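# How safe can a learner be? Seven rates for the Powers–Shoham criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Powers–Shoham criteria ask a learner to best respond to stationary opponents, to earn equilibrium payoffs in self-play, and to come close to its security value on average. We determine how far the last requirement can be tightened. Call a learner η-safe if its expected *total* shortfall from the security value never exceeds η. We consider known finite two-player games with observed actions and known player roles, at any fixed, sufficiently small error tolerance and any fixed confidence. As η → 0, the number of rounds an η-safe learner needs to meet the criteria is $\eta^{-d}$ up to logarithmic factors, where
$$d\in\{0,\ 1,\ 4/3,\ 3/2,\ 2,\ 3,\ \infty\}.$$
We give a rule that determines $d$ from the payoffs, prove matching upper and lower bounds, and show that all seven values occur. When $d=\infty$ the criteria cannot be met at all for small η. This is already the case in the 2×2 pure coordination game.

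## 1 Introduction

An agent learning in a multi-agent system has several jobs at once. It should exploit simple opponents, get along with copies of itself, and protect itself from everyone else. Powers and Shoham [11] turned these goals into three formal criteria. The protection they ask for is mild, since it tolerates a total loss of $\epsilon t$ over $t$ rounds. We ask what happens if the expected total loss must stay below a small number η forever.

**Definition 1** *A stage game consists of finite sets of rows $a$ (for player 1) and columns $c$ (for player 2), and payoffs $u=(u_1,u_2)$, extended bilinearly to mixed strategies. Player 1's security value is $\max_x\min_c u_1(x,c)$, and player 2's is defined symmetrically.*

The stage game is known and is repeated forever. Actions are observed after each round, agents randomize privately, and each knows whether it is player 1 or player 2. An algorithm is thus a pair of behavior strategies, one for each role. In the proofs we shift and scale payoffs so that both security values are 0 and $|u_i|\le1$.

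An agent that can risk almost nothing must start with tiny stakes and reinvest its winnings. This works quickly against a stationary opponent. In self-play, however, the winnings must come from a partner that is equally cautious. In game (a) of Figure 1 with $h=1$, both agents would be happy to play Paper forever, yet getting there takes about $\eta^{-3}$ rounds. If one agent is also allowed to pass, it takes about $\eta^{-3/2}$ rounds.

| | Rock | Scissors | Paper |
|---|---|---|---|
| **Rock** | 0, 0 | 0, 0 | −1, h |
| **Scissors** | 0, 0 | 0, 0 | 1, −h |
| **Paper** | h, −1 | −h, 1 | h, h |

(a) A variant of Rock Paper Scissors

| | $c_1$ | $c_2$ | $c_3$ |
|---|---|---|---|
| $a_1$ | 0, 0 | 0, 0 | 0, 0 |
| $a_2$ | 1, 0 | −1, 0 | 1, 1 |
| $a_3$ | −1, 0 | 1, 0 | 1, −1 |
| $a_4$ | −1, 1 | −1, −1 | 0, 0 |
| $a_5$ | −1, −1 | −1, 1 | 0, 0 |

(b) A game with exponent 4/3

Figure 1: Example stage games, with cells listed as $u_1,u_2$.

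The next section reviews earlier criteria. Section 3 states the stronger criterion and our classification. Section 4 gives an algorithm, and Section 5 shows that its exponent is optimal in every game.

## 2 Previous criteria for safe learning

Let $V_i$ be the lowest payoff to player $i$ among stage-game Nash equilibria that no other Nash equilibrium Pareto dominates. Note that $V_i\ge0$. With stationary opponents as the target class, [11] requires each of the following to hold with probability at least $1-\delta$, for each $t>T_0$.

**PS-Property 1** *Against a stationary opponent, the average payoff over $t$ rounds is at least the best-response value minus ε.*

**PS-Property 2** *In self-play, player $i$ averages at least $V_i-\epsilon$.*

**PS-Property 3** *Against any opponent, the average payoff is at least the security value minus ε.*

Much stronger safety is known to be compatible with exploiting an opponent. McCracken and Bowling [9] introduced strategies with a bounded shortfall from the security value. Ganzfried and Sandholm [5] characterized safety in repeated zero-sum games by the principle of risking only what has been won in expectation. Even-Dar et al. [3] and Kapralov and Panigrahy [7] combine low regret with constant or very small loss relative to a baseline, and Müller et al. [10] obtain constant loss under bandit feedback when the baseline is fully mixed. These results do not address PS-Property 2.

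The closest work is by Roman et al. [13], who treat the permitted loss as capital to invest in cooperation. In social dilemmas they show that this capital can grow geometrically, so that about $\log(1/\eta)$ rounds suffice. Their analysis concerns one safe agent whose partner reciprocates its intended mixed strategy, and they study self-play by simulation. We require both agents to be safe, let them see only actions, and cover all two-player games. Our result is similar in form to the classification of partial monitoring games by regret exponent [1].

## 3 A stronger criterion and its cost

We add one requirement to the three above.

**Safety Property (η-safety)** *Against every opponent and for every $t\ge1$, the expected total payoff in the first $t$ rounds is at least $-\eta$.*

Let $T_0(\eta)$ be the least $T_0\ge1$ for which some η-safe algorithm has PS-Properties 1–3, or ∞ if there is none. The algorithm may depend on the game, ε, δ and η.

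A *ledger* for a strategy of player 1 is a function $w_1\ge0$ on the histories that the strategy can reach. If the strategy plays the mixed action ξ after history $H$, the ledger must satisfy
$$\sum_a \xi(a)\,w_1(H,a,c)\le w_1(H)+u_1(\xi,c)\quad\text{for every column }c.\tag{1}$$
Ledgers for player 2 are defined symmetrically. The following is a version of the principle in [5].

**Lemma 1** *A strategy is η-safe if and only if it has a ledger with initial value at most η.*

*Proof.* Given a ledger, total payoff minus $w_1$ is a submartingale against every opponent. Since $w_1\ge0$, the strategy is η-safe.

Conversely, let $L_n(H)$ be the largest expected loss that an opponent can inflict in the $n$ rounds after $H$. Then $L_0=0$ and
$$L_{n+1}(H)=\max_c\Big[-u_1(\xi,c)+\sum_a\xi(a)L_n(H,a,c)\Big].$$
The security value is 0, so $L_1\ge0$ and hence $L_n$ is nondecreasing in $n$. Its limit satisfies (1) and starts at no more than η. By (1) it is finite at every reachable history. ∎

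### The classification

Call a game *nontrivial* if $V\ne(0,0)$ and each player has some positive payoff. The other games have exponent 0 or ∞, as we show at the end of Section 5.

Let $X$ and $Y$ be the polytopes of maximin strategies. A game is *open* if $u_1(a,y)>0$ for some row $a$ and $y\in Y$, or $u_2(x,c)>0$ for some column $c$ and $x\in X$. Otherwise it is *closed*. In a closed game $u(x,y)=(0,0)$ on $X\times Y$.

**Definition 2** *A trade in a closed game is a tuple $(x,y,p,q)$ of mixed strategies with $x\in X$, $y\in Y$ and $u_1(p,y)=u_2(x,q)=0$. Its gain is the vector $g=u(p,q)$. The trade is*

- *quiet for player 1 if $u_1(p,c)=0$ for every $c$ in the support of $y$;*
- *silent for player 1 if, in addition, $u_1(p,c)=0$ for every $c$ in the support of $q$.*

*For player 2, use $u_2(a,q)$ and the supports of $x$ and $p$.*

Thus $p$ and $q$ are best responses to $y$ and $x$. Each player can shift a little weight from its maximin strategy to its best response without expected loss, and the two shifts together produce a small multiple of $g$. A trade is quiet for a player if the return on its shift does not fluctuate with the partner's maximin randomization.

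Let $K_j$ be the convex cone generated by the gains of trades that are quiet for at least $j$ players. Then $K_2\subseteq K_1\subseteq K_0\subseteq\mathbb R^2$. These cones are finitely generated, since the eligible pairs $(p,q)$ form finitely many products of polytopes. We call a cone

- *productive* if it contains a nonzero vector $g\ge0$;
- *reversible* if it is not productive but contains a line;
- *lossy* otherwise.

Open games have exponent $d=0$. For a closed game, use the **first** row of the following table that applies.

| Condition | $d$ |
|---|---|
| $K_2$ contains a strictly positive vector, or some trade quiet for both players is silent for one and has positive gain for the other | 1 |
| $K_2$ is productive | 4/3 |
| $K_2$ is reversible and $K_1$ is productive | 3/2 |
| $K_1$ is productive, or $K_2$ is reversible and $K_0$ is productive | 2 |
| $K_1$ is reversible and $K_0$ is productive | 3 |
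| None of the above | ∞ |

**Theorem 1** *Fix a nontrivial game with exponent $d$, and fix $0<\epsilon<\max_iV_i$ and $0<\delta<1$. If $d$ is finite, then as $\eta\to0$,*
$$\Omega(\eta^{-d})\le T_0(\eta)\le\eta^{-d}\,(\log(1/\eta))^{O(1)}.$$
*If $d=\infty$, then $T_0(\eta)=\infty$ for all small η. In that case any two η-safe strategies meet both self-play targets at round $t$ with probability at most $O(\eta)+e^{-\Omega(t)}$. All seven exponents occur.*

Hidden constants may depend on the game, ε and δ.

### Every exponent occurs

**Exponent 0.** Take Battle of the Sexes, with $(2,1)$ and $(1,2)$ on the diagonal and zeros elsewhere. Before normalization the security values are $2/3$ and $V=(1,1)$. The best response to the other player's maximin strategy earns $4/3$, so the game is open.

In each remaining example the security values are 0 and one outcome gives both players their largest payoff, which is positive. That outcome determines $V$, so the game is nontrivial.

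**Exponent ∞.** Each player has two actions, and both receive 1 if they match and −1 otherwise. The uniform strategy is the only maximin strategy, and the game is closed. A trade is quiet for player 1 only if $p$ is uniform, and likewise for player 2. So $K_1=\{0\}$.

**Exponents 3 and 2.** In game (a) with $h\in\{1,2\}$, the maximin strategies avoid Paper and put at least as much weight on Scissors as on Rock. The game is closed. A trade is quiet for a player exactly when that player's part of it avoids Paper. If $x$ and $y$ mix Rock and Scissors equally, every pair $(p,q)$ gives a trade. Hence $K_2=\{0\}$, the cone $K_1$ is generated by $\pm(h,-1)$ and $\pm(-1,h)$, and $(h,h)\in K_0$. This gives $d=3$ for $h=1$ and $d=2$ for $h=2$.

**Exponents 3/2 and 1.** Take $h=1$ and give player 2 an action Pass that always yields $(0,0)$. The game stays closed. With $y=$ Pass, every $p$ is quiet for player 1, while quietness for player 2 still means avoiding Paper. Now $K_2$ is the line through $(1,-1)$ and $(1,1)\in K_1$, so $d=3/2$. If both players can pass, then $(1,1)\in K_2$ and $d=1$.

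**Exponent 4/3.** In game (b), $Y=\{(\frac12,\frac12,0)\}$, and $X$ consists of the strategies with $x(a_2)=x(a_3)$ and $x(a_4)=x(a_5)=0$. The game is closed. Quietness for player 1 means $p\in X$, and the gain is then $(2p(a_2)q(c_3),0)$. With $x=a_1$, every $q$ is quiet for player 2. So $K_2$ is the ray through $(1,0)$. A nonzero gain of this form has $p(a_2)>0$ and $u_2(a_2,q)=q(c_3)>0$, so the trade is not silent for player 2. Hence $d=4/3$.

### Prices

A *price* for a cone is a strictly positive vector λ with $\lambda\cdot g\le0$ throughout the cone.

**Lemma 2**

1. *A lossy $K_j$ has two linearly independent prices.*
2. *A reversible $K_j$ has a price λ. Among its generating trades there are nonzero gains in both directions along the line $\lambda\cdot g=0$.*
3. *Suppose $K_j$ is productive but has no strictly positive vector. After exchanging the players if necessary, $g_2\le0$ throughout $K_j$, and some generating trade has gain $(\gamma,0)$ with $\gamma>0$.*

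*Proof.* (1) Suppose $g-r=-(g'-r')$ with $g,g'\in K_j$ and $r,r'\ge0$. Then $g+g'=r+r'$, so $r=r'=0$ because $K_j$ is not productive. Then $g=0$ because $K_j$ has no line. Thus the closed cone $K_j-\mathbb R^2_+$ has no line, and its polar has nonempty interior. All interior points of the polar are prices.

(2) The line in $K_j$ has negative slope, so it has a strictly positive normal λ. A vector with $\lambda\cdot g>0$ could be moved parallel to the line into the positive quadrant, so λ is a price. A nonnegative combination of gains that lies on the line can therefore use only gains on the line.

(3) We may assume $(1,0)\in K_j$. Adding a large multiple of it to a vector with $g_2>0$ would give a strictly positive vector. So $g_2\le0$ throughout, and $(1,0)$ is a combination of gains with $g_2=0$. ∎

## 4 An algorithm

Fix a nontrivial game with $d<\infty$, and let η be small. Put $\ell=\ln(1/\eta)$ and $\kappa=\ell^{-8}$, and let $\tilde O$ hide powers of ℓ. The algorithm has three components.

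**Fallback** is proportional betting in the style of Kelly [8], with its own ledger $w$ starting at $\eta/2$. We describe it for player 1. It plays some $x\in X$ for $\lceil\ell^2\rceil$ rounds and finds the empirical best response $a$. If the empirical value of $a$ is at most $\epsilon/4$, it plays $x$ forever. Otherwise, in each round it plays $(1-\alpha)x+\alpha a$ with $\alpha=\min(1,s_0w)$ and $s_0=\epsilon/32$, and adds $\alpha u_1(a,c)$ to $w$.

**Script** is a fixed sequence of outcomes. It opens with a handshake [12] of $2L$ rounds in which each player alternates between two actions, where $4^{-L}\le\delta/2$. (Nontriviality implies that each player has at least two actions.) It then tracks the outcome distribution of an undominated Nash equilibrium, agreed in advance as in [2], by always choosing the outcome furthest behind its quota. Every count stays within a constant of its quota, so the first $t$ rounds pay player $i$ at least $tV_i-O(1)$. During Script the realized payoffs are added to the ledgers. Fix a constant $M$ such that ledgers starting at $M$ or more stay at least 1 along Script.

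**Blocks** raise the two ledgers from $\eta/2$ to $M$. A block has strategies $(x,y,p,q)$ with $x\in X$ and $y\in Y$, stakes α and β, and a length $N$. In each of its rounds the players use $(1-\alpha)x+\alpha p$ and $(1-\beta)y+\beta q$, and their ledgers are credited with
$$f_1=\alpha u_1(p,c),\qquad f_2=\beta u_2(a,q).\tag{2}$$
These credits satisfy (1) because $x$ and $y$ are maximin. Both players can compute both ledgers. For a trade in self-play, $Ef=\alpha\beta g$. Also $Ef_1^2\le\alpha^2$, which improves to $\alpha^2\beta$ if the trade is quiet for player 1 and to 0 if it is silent for player 1. The same holds for player 2.

A block based on a trade can also be *hedged* at a strictly positive vector λ. The credits are then
$$f_1-\tfrac{\lambda_2}{\lambda_1}(f_2-\alpha\beta g_2),\qquad f_2-\tfrac{\lambda_1}{\lambda_2}(f_1-\alpha\beta g_1).$$
Each correction depends only on the player's own action and has mean zero, so (1) still holds. Hedging makes $\lambda\cdot w$ change by exactly $\alpha\beta\,\lambda\cdot g$ in each round.

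A block that starts at $w$ *fails* as soon as some ledger $i$ is more than $w_i/\ell^2$ away from its self-play mean. The algorithm is as follows, with the schedule supplied by Lemma 3.

```
Set w1 = w2 = η/2
while the schedule is unfinished
    Play its next step, updating w1 and w2
    if the step fails, switch to Fallback for good
while the opponent has followed Script
    Play Script
Switch to Fallback for good
```

**Lemma 3** *There is a schedule with the following properties. Against any opponent it keeps the ledgers nonnegative, and within $T_1=\tilde O(\eta^{-d})$ rounds it either fails or brings both ledgers to at least $M$. In self-play it fails with probability $o(1)$.*

*Proof.* Every block we use will satisfy three conditions for each $i$:

- each credit has size $O(\kappa w_i)$;
- the total variance in self-play is $O(\kappa w_i^2)$;
- the mean of the ledger stays at least $w_i/2$.

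The first and third conditions keep the ledgers positive up to and including a failure. For independent centered variables bounded by $B$ with total variance at most $S$, the probability that some partial sum exceeds $z$ in absolute value is at most $2\exp(-z^2/(2S+2Bz))$ [4]. So a block fails in self-play with probability $e^{-\Omega(\ell^4)}$. There will be only polynomially many blocks in $1/\eta$, so a union bound applies.

To add $vg$ to the ledgers using a trade, where $v=O(w_1)$, take $N=\lceil v/(\alpha\beta)\rceil$ and use one of the following rules or its mirror image.

| Rule | Assumption | α | β | Length |
|---|---|---|---|---|
| A | quiet for both, $w_2=O(w_1)$ | $\kappa w_1$ | $\kappa w_2^2/w_1$ | $O(\kappa^{-2}w_1/w_2^2)$ |
| B | quiet for 1 | $\kappa w_1$ | $\kappa^2w_2^2$ | $O(\kappa^{-3}/w_2^2)$ |
| C | quiet for 1, silent for 2 | $\kappa w_1$ | $\kappa w_2$ | $O(\kappa^{-2}/w_2)$ |
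| D | silent for 2 | $\kappa^2w_1w_2$ | $\kappa w_2$ | $O(\kappa^{-3}/w_2^2)$ |

The ledgers will stay $O(\ell^2)$, so the stakes are below 1 and meet the first condition. Multiplying each length by the second moments listed after (2) gives the variance condition. When $w_1$ and $w_2$ are within a constant factor, hedging preserves both conditions. A block that does not fail ends at $w+vg$, with error $O(w_i/\ell^2)$ in coordinate $i$.

*Growing both ledgers.* Suppose $K_2$ or $K_1$ contains a strictly positive vector $g^+$, and write it as a fixed finite combination of gains. Let $W=\min(w_1,w_2)$. Using one block for each gain, add $sWg^+$, where the constant $s$ is small enough for the third condition. This multiplies $W$ by $1+\Omega(1)$, so $O(\ell)$ repetitions reach $M$. The ratio $w_1/w_2$ stays bounded above and below, since it moves toward $g_1^+/g_2^+$ apart from errors of $1+O(\ell^{-2})$ per repetition. Starting from ledgers of order $W$, the total time is $\tilde O(1/W)$ for $K_2$ by rule A, and $\tilde O(1/W^2)$ for $K_1$ by rule B.

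*Growing one ledger.* Suppose we have blocks that double $w_1$ in mean and leave the mean of $w_2$ unchanged. After $O(\ell)$ of them, $w_1\ge\ell^2$ and $w_2\ge\eta/4$.

To finish, choose $(a^*,c^*)$ with $u_2(a^*,c^*)>0$. Player 1 plays $a^*$ and deducts 1 from its ledger in each round. Player 2 plays $(1-\beta)y+\beta c^*$ with $y\in Y$ and $\beta=\min(1,w_2)$, and credits $\beta u_2(a,c^*)$. Any row other than $a^*$ counts as a failure. These updates satisfy (1), and after $O(\ell)$ rounds both ledgers are at least $M$.

Suitable blocks exist in three situations.

- The game is open, say $u_1(a,y)=\gamma>0$. Use $p=a$, $\alpha=\kappa w_1$, $\beta=0$ and $N=\lceil1/(\gamma\kappa)\rceil$. The total time is $\tilde O(1)$.
- A trade is quiet for player 1, silent for player 2, and has $g_1>0$. Then $g_2=0$, and rule C gives total time $\tilde O(\eta^{-1})$.
- $K_1$ is productive with no strictly positive vector. Take the trade of gain $(\gamma,0)$ from Lemma 2. If it is quiet for player 1, use rule B. Otherwise it is quiet for player 2, and so is the trade $(x,y,a,q)$ for each $a$ in the support of $p$. Lemma 2 gives $u_2(a,q)\le0$ for these $a$. Their average is 0, so the original trade is silent for player 2 and rule D applies. Either way the time is $\tilde O(\eta^{-2})$.

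We have now covered $d=0$, $d=1$, and $d=2$ with $K_1$ productive.

*The exponent 4/3.* Take the trade of gain $(\gamma,0)$ that Lemma 2 gives for $K_2$. It is not silent for player 2, so $u_2(a,q)>0$ for some $a$ in the support of $p$. Then $(x,y,a,q)$ is a second trade, quiet for player 2 and with positive gain for that player. Put $W=\eta^{2/3}$.

1. Double $w_1$ repeatedly with the first trade and rule A until $w_1\ge W$. This takes $\tilde O(W/\eta^2)$ rounds and leaves $w_2$ of order η.
2. Double $w_2$ repeatedly with the second trade and the mirror of rule B until $w_2\ge sW$. The total mean change in $w_1$ is $O(sW)$, so $w_1$ remains of order $W$ if the constant $s$ is small. This takes $\tilde O(1/W^2)$ rounds.
3. The two gains generate a strictly positive vector in $K_1$. Grow both ledgers in $\tilde O(1/W^2)$ further rounds.

Each step takes $\tilde O(\eta^{-4/3})$ rounds.

*Hedging.* In the remaining cases $K_j$ is reversible, with $j=2$ for $d\in\{3/2,2\}$ and $j=1$ for $d=3$. Take its price λ with $\lambda_1+\lambda_2=1$, and put $W=\lambda\cdot w$. A larger cone is productive, so some trade has $\lambda\cdot g>0$. When $d=3/2$ we can choose this trade quiet for one player, say player 1. Alternate the following two hedged blocks until $W\ge2M$.

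- *Earn*, using that trade. If $d\in\{2,3\}$, take $\alpha=\beta=\kappa W$ and $N=1$, which raises $W$ by $\Omega(\kappa^2W^2)$. If $d=3/2$, take $\alpha=\kappa W$, $\beta=\kappa W^{3/2}$ and $N=\lceil1/W\rceil$, which raises $W$ by $\Omega(\kappa^2W^{3/2})$. In both cases the variance is $O(\kappa^2W^2)$.
- *Rebalance*, using a trade on the line $\lambda\cdot g=0$ from Lemma 2, with $v$ chosen so that $w+vg=(W,W)$. This leaves $W$ exactly unchanged. It takes $\tilde O(1/W)$ rounds by rule A if $j=2$, and $\tilde O(1/W^2)$ rounds by rule B if $j=1$.

Each rebalancing corrects the earlier errors, so $|w_i-W|=O(W/\ell^2)$ throughout and the three conditions hold. Doubling $W$ takes $\tilde O(W^{-1/2})$ cycles when $d=3/2$, and $\tilde O(W^{-1})$ cycles otherwise. Multiplying by the length of a cycle gives $\tilde O(W^{-d})$ rounds in all three cases. ∎

**Theorem 2** *For small η, the algorithm is η-safe and has PS-Properties 1–3 with $T_0=\tilde O(\eta^{-d})$.*

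*Proof.* Freeze a player's main ledger when Fallback starts. The sum of its main and Fallback ledgers is then a ledger starting at η, so Lemma 1 gives η-safety. Total payoff minus this sum is a submartingale with bounded increments, and Azuma's inequality gives PS-Property 3. Lemma 3 and the definition of Script give PS-Property 2.

A stationary opponent passes the handshake with probability at most $4^{-L}\le\delta/2$. Otherwise Fallback starts by round $T_1+2L$, and with probability $1-o(1)$ all its empirical values are accurate to $\epsilon/8$. If it then plays $x$ forever, the best-response value is at most $3\epsilon/8$.

Otherwise the true value γ of $a$ is at least $\epsilon/8=4s_0$ and is within $\epsilon/4$ of the best. Write $s=\alpha/w\le s_0$. Since $1/(1+z)\le1-z+2z^2$ for $|z|\le1/2$, the next ledger value $w'$ satisfies
$$E[1/w']\le(1-s\gamma+2s^2)/w\le(1-2ss_0)/w.$$
Let $J$ count the betting rounds so far with $\alpha<1$. These rounds have $s=s_0$, so $w^{-1}(1-2s_0^2)^{-J}$ is a nonnegative supermartingale. They also start with $w^{-1}>s_0$. By the maximal inequality, $J$ ever exceeds $\lceil\ell^2\rceil$ with probability at most $2(1-2s_0^2)^{\ell^2}/(s_0\eta)=o(1)$.

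So with probability $1-\delta/2-o(1)$, the conditional expected payoff is within $\epsilon/2$ of the best-response value in all but $T_1+O(\ell^2)$ rounds. Azuma's inequality gives PS-Property 1. ∎

Fallback alone is η-safe and has PS-Properties 1 and 3 with $T_0=O(\ell^2)$ in every game. Any positive exponent is therefore due to self-play.

## 5 Lower bounds

The next theorem applies to any two η-safe strategies. In this section $C$ denotes a constant that depends only on the game and may change from line to line.

**Theorem 3** *Fix a closed game with exponent $d$, and fix $\mu>0$. There is an $R_0>0$ such that the following holds. Let $\eta\le R\le R_0$, $\theta=\eta/R$ and $T\le\theta R^{-d}$, with no restriction on $T$ if $d=\infty$. When two η-safe strategies play each other, a given player averages at least μ over the first $T$ rounds with probability at most $C\theta+e^{-\mu^2T/8}$.*

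This gives the lower bounds of Theorem 1, with $\mu=\max_iV_i-\epsilon$. For finite $d$, choose a constant θ with $C\theta<(1-\delta)/2$, and take $R=\eta/\theta$ and $T=\lfloor\theta R^{-d}\rfloor$. For $d=\infty$, take $R=R_0$. For open games there is nothing to prove.

To prove Theorem 3, take the ledgers from Lemma 1 and set thresholds $R_1=R_2=R$. The exception is $d=4/3$, where we order the players as in Lemma 2(3) for $K_2$ and set $R_1=R^{2/3}$ and $R_2=R$. Let τ be the first round after which $w_i>R_i$ for some $i$. We will show that
$$\Pr(\tau\le T)\le C\theta.\tag{3}$$
All sums over rounds run over $t\le\min(\tau,T)$, and expectations within a single round are conditional on its history. Put $z_i=\min(w_i,2R_i)$, and let $\Delta_i$ be the change in $z_i$ during a round.

### Every round resembles a round of a block

We need a form of Hoffman's error bound [6]. The *mass* of a nonnegative vector is the sum of its entries.

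**Lemma 4** *Let $F\ge0$ be convex and piecewise linear on a simplex. Every point $p$ of the simplex is a sum $p^0+p'$ of nonnegative vectors, where $p^0$ is either 0 or a multiple of a zero of $F$, and $p'$ has mass at most $C_FF(p)$.*

*Proof.* Cut the simplex into finitely many polytopes on which $F$ is linear. Write $p$ as a convex combination of the vertices of its piece, and collect the vertices with $F=0$ into $p^0$. At all other vertices, $F$ is at least a positive constant. ∎

**Lemma 5** *In each round up to τ, the two mixed actions have the form $(1-\alpha)\bar x+\alpha p$ and $(1-\beta)\bar y+\beta q$, where $\bar x\in X$, $\bar y\in Y$, $\alpha\le CR_1$ and $\beta\le CR_2$. Moreover, with $f$ as in (2),*
$$E[\Delta_1\mid c]\le f_1,\qquad E[\Delta_2\mid a]\le f_2.$$

*Proof.* Let ξ be player 1's mixed action. By (1), $-\min_cu_1(\xi,c)\le R_1$. Lemma 4 gives $\xi=e+\sum_js_jx^j$, where the $x^j$ are the vertices of $X$, $s_j\ge0$, and $e\ge0$ has mass at most $C_0R_1$.

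Let γ be the least positive number among the $u_1(x^j,c)$, or 1 if there is none. Put $B=(C_0+2)/\gamma$ and define
$$\alpha p=e+\sum_j\min(s_j,BR_1)\,x^j.$$
Fix a column $c$. If $u_1(x^j,c)=0$ for every $j$ with $s_j>BR_1$, then $f_1=u_1(\xi,c)$. Otherwise $f_1\ge BR_1\gamma-C_0R_1=2R_1$. Both cases suffice, because $E[\Delta_1\mid c]\le\min(u_1(\xi,c),2R_1)$. Player 2 is symmetric. ∎

Since $u(\bar x,\bar y)=0$, each expected payoff up to τ is at most $\alpha+\beta$, which is at most $\mu/2$ for small $R_0$. By the Azuma–Hoeffding inequality, the probability that $\tau>T$ and the player averages at least μ is at most $e^{-\mu^2T/8}$. So Theorem 3 follows from (3).

### Growth requires noise

Write $\bar x$ and $\bar y$ as convex combinations of vertices of $X$ and $Y$, and let $x$ and $y$ be vertices of largest weight. Their weights are at least $1/C$. Define
$$r_1=-u_1(p,y)\ge0,\qquad n_1=\max_{c\in\operatorname{supp}y}|u_1(p,c)|,$$
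and define $r_2$ and $n_2$ symmetrically. Also put
$$\nu=\alpha n_1+\beta n_2,\qquad m=\sum_ap(a)|u_2(a,q)|.$$
We may assume $\alpha,\beta\le1/2$. Since the game is closed, expanding the expectations gives
$$Ef_1\le\alpha\beta u_1(p,q)-\alpha r_1/C,\qquad Ef_2\le\alpha\beta u_2(p,q)-\beta r_2/C,\tag{4}$$
$$Ef_1^2\ge\alpha^2n_1^2/C,\qquad Ef_2^2\ge\beta^2n_2^2/C+\alpha\beta^2m^2.\tag{5}$$

Apply Lemma 4 to $n_1$ and split the remainder to get $p=p^0+p^1+p^2$, where

- $u_1(p^0,c)=0$ on the support of $y$;
- $p^1$ is supported on best responses to $y$, and $p^2$ on the other rows;
- $p^1+p^2$ has mass at most $Cn_1$, and $p^2$ has mass at most $Cr_1$.

Split $q$ in the same way. Then $u(p^0,q^0)\in K_2$, both $u(p^0,q^1)$ and $u(p^1,q^0)$ lie in $K_1$, and $u(p^1,q^1)\in K_0$. By bilinearity,
$$\lambda\cdot u(p,q)\le\begin{cases}C(n_1+n_2)&\text{if λ is a price for }K_2,\\ C(n_1n_2+r_1+r_2)&\text{if λ is a price for }K_1,\\ C(r_1+r_2)&\text{if λ is a price for }K_0.\end{cases}$$
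We use only finitely many vectors λ, fixed by the game. Substitute these bounds into (4). For small $R_0$ the negative terms there absorb the terms in $r_1$ and $r_2$. When $R_1=R_2=R$, the three cases give
$$\lambda\cdot Ef\le CR\nu,\qquad\lambda\cdot Ef\le C\nu^2,\qquad\lambda\cdot Ef\le0,\tag{6}$$
respectively. For any fixed $\lambda\ge0$ we also have $\lambda\cdot Ef\le CR^2$.

### Noise requires growth

Let $\sigma_i=Ef_i-E\Delta_i\ge0$. The variable $f_1-E[\Delta_1\mid c]$ lies in $[0,CR_1]$ and has mean $\sigma_1$, and similarly for player 2. By Jensen's inequality,
$$Ef_i^2\le2E\Delta_i^2+CR_i\sigma_i.\tag{7}$$

**Lemma 6** *Let $\lambda\ge0$, and suppose $\lambda\cdot Ef\le b_t$ in round $t$, where $b_t\ge0$ depends on the history. Put $D_\lambda=(\lambda_1+\lambda_2)\eta+E\sum b_t$ and $\rho=\lambda_1R_1+\lambda_2R_2$. Let $z_{\rm end}$ be the value of $z$ after round $\min(\tau,T)$. Then*
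$$E[\lambda\cdot z_{\rm end}]+E\sum\lambda\cdot\sigma\le D_\lambda,\qquad E\sum(\lambda\cdot\Delta)^2\le4\rho D_\lambda.$$

*Proof.* For the first bound, sum $\lambda\cdot E\Delta+\lambda\cdot\sigma\le b_t$ over the rounds. For the second, let $Z=\lambda\cdot z\in[0,2\rho]$. In each round the expected increase of $(2\rho-Z)^2$ is at least $E(\lambda\cdot\Delta)^2-4\rho b_t$. Its total increase from the initial value $Z_0$ is at most $4\rho^2-(2\rho-Z_0)^2\le4\rho Z_0$. ∎

### All exponents except 4/3

Here $R_1=R_2=R$. Let $Q=E\sum\nu^2$, which is finite. For strictly positive λ, Markov's inequality and Lemma 6 give $\Pr(\tau\le T)\le CD_\lambda/R$. It therefore suffices to find one such λ with $D_\lambda\le C\eta$.

If λ and λ′ are strictly positive and linearly independent, then $\Delta_1^2+\Delta_2^2\le C[(\lambda\cdot\Delta)^2+(\lambda'\cdot\Delta)^2]$. Hence (5), (7) and Lemma 6 give
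$$Q\le CR\,(D_\lambda+D_{\lambda'}).\tag{8}$$
By (6) and Cauchy–Schwarz, we can choose the $b_t$ so that
$$D_\lambda\le C\eta+\begin{cases}CR^2T&\text{for any fixed λ},\\ CR\sqrt{TQ}&\text{for a price of }K_2,\\ CQ&\text{for a price of }K_1,\\ 0&\text{for a price of }K_0.\end{cases}\tag{9}$$
In particular, we always have
$$Q\le C(R\eta+R^3T).\tag{10}$$
If $K_2$ is lossy, using two of its prices in (8) gives $Q\le CR\eta+CR^2\sqrt{TQ}$, and hence
$$Q\le C(R\eta+R^4T).\tag{11}$$

Now recall that $\eta=\theta R$ and $T\le\theta R^{-d}$. In each case Lemma 2 supplies the prices we need.

- **$d=1$.** Here $R^2T\le\eta$, so the first line of (9) suffices.
- **$d=3/2$.** By (10), $Q\le C\theta R^{3/2}$, so $R\sqrt{TQ}\le C\eta$. Use a price of $K_2$.
- **$d=2$ with $K_1$ not productive.** By (10), $Q\le C\eta$. Use a price of $K_1$.
- **$d=2$ with $K_1$ productive.** No earlier row of the table applies, so $K_2$ is lossy. By (11), $Q\le C\theta R^2$, so $R\sqrt{TQ}\le C\eta$. Use a price of $K_2$.
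- **$d=3$.** Again $K_2$ is lossy, and (11) gives $Q\le C\eta$. Use a price of $K_1$.
- **$d=\infty$.** If $K_0$ is not productive, use one of its prices. Otherwise $K_1$ is lossy, and two of its prices in (8) give $Q\le CR(\eta+Q)$. For small $R_0$ this implies $Q\le C\eta$, whatever $T$ is. Use a price of $K_1$.

This proves (3) for these exponents.

### The exponent 4/3

Here $g_2\le0$ on $K_2$, so the decomposition of $p$ and $q$ gives $u_2(p,q)\le C(n_1+n_2)$. We claim that
$$u_1(p,q)\le C(n_1+n_2+m).$$
Let $p^*$ be a vertex of the polytope on which $n_1=0$, and put
$$F(q)=n_2(q)+\sum_ap^*(a)|u_2(a,q)|.$$
If $F(q)=0$, then $(x,y,p^*,q)$ is a trade that is quiet for both players and silent for player 2. The first row of the table does not apply, so $u_1(p^*,q)\le0$. Lemma 4 then gives $u_1(p^*,q)\le CF(q)$ for all $q$. The vector $p^0$ is a nonnegative combination of such vertices, and $p^0\le p$. Hence $u_1(p^0,q)\le C(n_2+m)$. The rest of $p$ has mass at most $Cn_1$, which proves the claim.

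Let $\varphi_i=(Ef_i^2)^{1/2}$. Combining these two bounds with (4) and (5) yields
$$Ef_1\le C\big(R_2\varphi_1+\sqrt{R_1}\,\varphi_2\big),\qquad Ef_2\le C\big(R_2\varphi_1+R_1\varphi_2\big).$$
Apply Lemma 6 to each coordinate vector, with these right-hand sides as $b_t$. Call the resulting quantities $D_1$ and $D_2$, and put $\pi_i=D_i/R_i$ and $\pi=\pi_1+\pi_2$. Markov's inequality gives $\Pr(\tau\le T)\le\pi$.

By (7) and Lemma 6, $E\sum\varphi_i^2\le CR_i^2\pi_i$. By Cauchy–Schwarz, $E\sum\varphi_i\le CR_i\sqrt{T\pi}$. Substituting this into the definition of $D_i$ gives
$$\pi_1\le\theta+C\big(R_2+R_2/\sqrt{R_1}\big)\sqrt{T\pi},\qquad\pi_2\le\theta+CR_1\sqrt{T\pi}.$$
With $R_1=R^{2/3}$ and $R_2=R$, both coefficients of $\sqrt{T\pi}$ are at most $CR^{2/3}$. Since $T\le\theta R^{-4/3}$, we obtain $\pi\le2\theta+C\sqrt{\theta\pi}$, and so $\pi\le C\theta$. This completes the proofs of Theorems 3 and 1. ∎

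### The remaining games

If $V=(0,0)$, then PS-Property 3 implies PS-Property 2. Fallback alone gives exponent 0.

Otherwise one player has no positive payoff, say $u_2\le0$. Then $Y$ consists of the mixtures of columns on which $u_2$ is identically 0. Let $U$ be player 1's largest payoff in those columns.

If $V_1\le U$, let player 2 repeat a column attaining $U$ and let player 1 run Fallback. This gives exponent 0.

If $V_1>U$, take $\epsilon<V_1-U$. Player 2's ledger is a supermartingale, so $Ew_2\le\eta$ in every round. By (1) and Lemma 4, player 2 leaves those columns with probability at most $C\eta$ in each round. Player 1 can average $V_1-\epsilon$ only if this happens in a constant fraction of rounds, which has probability $O(\eta)$ by Markov's inequality. This gives exponent ∞.

## 6 Conclusions and Future Work

We have determined, up to logarithmic factors, what it costs to make the Powers–Shoham safety guarantee nearly exact in each known two-player game. Exploiting stationary opponents remains cheap. Self-play can take any of five polynomial rates, or become impossible, according to how the players' own randomization affects the small stakes they can afford.

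The proof of Theorem 1 uses only that $V$ is nonzero, nonnegative and dominated by a feasible payoff. It therefore applies to more ambitious targets too. In the Prisoner's Dilemma, for example, the game is closed and all three cones are $\{0\}$, so mutual cooperation has exponent ∞.

We have not optimized the logarithmic factors, and our constants depend on the game. The examples with intermediate exponents rely on exact payoff ties, and it would be useful to have bounds that are uniform near such games. We also leave open which exponents arise with three or more players, or when agents in a symmetric game do not know their roles.
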